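# A Short Proof of the Maximum Loss Formula for Lipschitz Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function with a known Lipschitz bound is to be maximized over a compact domain, and finitely many of its values have been computed. The *maximum loss* of a new evaluation point is the largest optimality gap that can remain once this point has been evaluated. Jakobsson, Lindroth and Strömberg expressed this loss in terms of the upper envelope of the data. They also showed that, unless the loss is constant, its minimizers lie where the envelope exceeds the best known value. We give a short, self-contained proof of their theorem under its original assumptions. The formula is obtained by writing down one worst-case function, and the statement about minimizers follows directly from the definition of the loss. The same argument gives the formula for any finite set of new points.

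**Keywords:** global optimization, Lipschitz optimization, maximum loss, upper envelope

## 1 Introduction

Consider the problem of finding

$$f^*=\max_{\mathbf x\in\Omega}f(\mathbf x), \tag{1}$$

where $\Omega\subset\mathbb R^n$ is compact and $f$ is costly to evaluate. Suppose that all we know about $f$ is a Lipschitz bound $c$ and finitely many values, of which the largest is $m$. The method of Piyavskii [6] and Shubert [7] samples next at a maximizer of the upper envelope $\mathcal U$ of the functions compatible with this information. Jakobsson, Lindroth and Strömberg [2] study another rule, which selects the point $\mathbf y$ with the smallest worst-case optimality gap. Their main result [2, Theorem 3.2] replaces the supremum over functions in this rule by a maximum over points, and restricts the location of the best $\mathbf y$.

The proof in [2], which is the only one known to us, rests on a lemma established in an appendix. It distinguishes two cases according to the sign of $\mathcal U(\mathbf y)-m$. In the harder case, the unknown value at $\mathbf y$ is treated as a parameter ranging between the lower and upper envelopes. Kirszbraun's extension theorem shows that each such value can occur, the loss is computed for each of them, and the result is maximized over the parameter.

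In this article these steps are replaced by a direct comparison with the function

$$s_{\mathbf y}(\mathbf x)=\min\{\mathcal U(\mathbf x),\ m+c\|\mathbf x-\mathbf y\|\}. \tag{2}$$

This function is compatible with the data for every $\mathbf y$, and it is a worst case at all points $\mathbf x$ simultaneously.

The ingredients have a history. The formula for $\mathcal U$ goes back to McShane [4] and Whitney [10]. The appendix of [2] already finds that $m$ is a worst-case value at $\mathbf y$ when $\mathcal U(\mathbf y)\ge m$, and the expression (2) occurs there as a value of an auxiliary pointwise supremum. Our contribution is to use it from the start as a single member of the function set. Combining a Lipschitz function with a cone is a familiar device in lower bounds; see, e.g., Zhao [11, Section 2.2]. Worst-case optimal search for Lipschitz functions goes back at least to Sukharev [8, 9]. We have not consulted the full texts of those two papers, and we claim no priority for the function (2) itself.

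The article is arranged as follows. Section 2 contains the definitions and Section 3 the complete proof. Section 4 treats several new points, and Section 5 concludes.

## 2 Problem formulation

Let $\Omega\subset\mathbb R^n$ be compact, and let the *reference set* $D\subseteq\Omega$ be non-empty and closed. We are given a constant $c\ge0$, an *evaluation set* $E_N=\{\mathbf x_1,\dots,\mathbf x_N\}\subseteq\Omega$ with $N\ge1$, and values $f_1,\dots,f_N\in\mathbb R$. We write $m=\max_k f_k$.

A function $s:\Omega\to\mathbb R$ is *$c$-Lipschitz* if $|s(\mathbf x)-s(\mathbf x')|\le c\|\mathbf x-\mathbf x'\|$ for all $\mathbf x,\mathbf x'\in\Omega$. The *function set*, called $\mathcal F_{N,c}$ in [2], is

$$\mathcal F=\{s:\Omega\to\mathbb R\ :\ s\text{ is $c$-Lipschitz and } s(\mathbf x_k)=f_k,\ k=1,\dots,N\}.$$

As in [2], the data are assumed to be consistent with $c$:

$$|f_k-f_\ell|\le c\|\mathbf x_k-\mathbf x_\ell\|,\qquad k,\ell=1,\dots,N. \tag{3}$$

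Without (3), the set $\mathcal F$ would be empty.

**Definition 2.1** ([2]). *The* upper envelope function *is $\mathcal U(\mathbf x)=\sup_{s\in\mathcal F}s(\mathbf x)$. For a non-empty finite set $E\subseteq\Omega$, the* maximum loss *is*

$$\mathcal{ML}(\mathcal F,D,E)=\sup_{s\in\mathcal F}\Big\{\max_{\mathbf x\in D}s(\mathbf x)-\max_{\mathbf x'\in E}s(\mathbf x')\Big\}.$$

The *minimax strategy* chooses a point $\mathbf y\in D$ that minimizes $h(\mathbf y):=\mathcal{ML}(\mathcal F,D,E_N\cup\{\mathbf y\})$. Every $s\in\mathcal F$ has maximum $m$ on $E_N$, so

$$h(\mathbf y)=\sup_{s\in\mathcal F}\ \max_{\mathbf x\in D}\ \big(s(\mathbf x)-\max\{m,s(\mathbf y)\}\big). \tag{4}$$

## 3 The maximum loss for Lipschitz functions

The minimum of finitely many $c$-Lipschitz functions $u_j$ is $c$-Lipschitz. To see this, minimize over $j$ on both sides of $u_j(\mathbf x)\le u_j(\mathbf x')+c\|\mathbf x-\mathbf x'\|$, and then exchange $\mathbf x$ and $\mathbf x'$. The following classical fact is a consequence, and we include its proof for completeness.

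**Proposition 3.1.** *If (3) holds, then $\mathcal U\in\mathcal F$ and $\mathcal U(\mathbf x)=\min_k\{f_k+c\|\mathbf x-\mathbf x_k\|\}$ for all $\mathbf x\in\Omega$.*

**Proof** The right-hand side is a minimum of $c$-Lipschitz functions, and by (3) it equals $f_\ell$ at $\mathbf x_\ell$. Hence it belongs to $\mathcal F$. It dominates every $s\in\mathcal F$, because $s(\mathbf x)\le f_k+c\|\mathbf x-\mathbf x_k\|$ for each $k$. ∎

We now state and prove [2, Theorem 3.2].

**Theorem 3.2** (Jakobsson, Lindroth and Strömberg). *Under the assumptions of Section 2,*

$$h(\mathbf y)=\max_{\mathbf x\in D}\ \min\{\mathcal U(\mathbf x)-m,\ c\|\mathbf x-\mathbf y\|\},\qquad \mathbf y\in D. \tag{5}$$

*If $h$ is not constant on $D$, then also*

$$\arg\min_{\mathbf y\in D}h(\mathbf y)\subseteq\{\mathbf x\in D:\ \mathcal U(\mathbf x)>m\}. \tag{6}$$

**Proof** Fix $\mathbf y$ and let $s_{\mathbf y}=\min\{\mathcal U,\ m+c\|\cdot-\mathbf y\|\}$. This function is $c$-Lipschitz, and $s_{\mathbf y}(\mathbf x_k)=f_k$ because $\mathcal U(\mathbf x_k)=f_k\le m$. Thus $s_{\mathbf y}\in\mathcal F$. For all $s\in\mathcal F$ and $\mathbf x\in\Omega$,

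$$\begin{aligned}
s(\mathbf x)-\max\{m,s(\mathbf y)\}
&=\min\{s(\mathbf x)-m,\ s(\mathbf x)-s(\mathbf y)\}\\
&\le\min\{\mathcal U(\mathbf x)-m,\ c\|\mathbf x-\mathbf y\|\}=s_{\mathbf y}(\mathbf x)-m .
\end{aligned} \tag{7}$$

Equality holds for $s=s_{\mathbf y}$, since $s_{\mathbf y}(\mathbf y)\le m$. So the supremum in (4) is attained at $s_{\mathbf y}$, which gives (5).

For (6), let $\mathbf y\in D$ satisfy $\mathcal U(\mathbf y)\le m$. Then $s(\mathbf y)\le m$ for all $s\in\mathcal F$, and (4) yields

$$h(\mathbf y)=\sup_{s\in\mathcal F}\ \max_{\mathbf x\in D}\big(s(\mathbf x)-m\big)\ge h(\mathbf y'),\qquad \mathbf y'\in D.$$

Such a point therefore maximizes $h$, and it can minimize $h$ only if $h$ is constant. ∎

The proof is valid for all $\mathbf x,\mathbf y\in\Omega$, so (7) and its equality case also establish [2, Lemma 3.3]. The argument for (6) uses neither (5) nor the Lipschitz condition. It applies to any non-empty set of continuous functions interpolating the data, with $\mathcal U$ and $h$ defined by the same suprema. For comparison, Malherbe and Vayatis [3] show that in the Lipschitz case the closely related set $\{\mathcal U\ge m\}$ consists exactly of the points that maximize some member of $\mathcal F$.

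As an illustration, take $\Omega=D=[0,1]$, $c=1$, and the single sample $f(0)=0$. Then $\mathcal U(x)=x$ and $s_y(x)=\min\{x,|x-y|\}$, whence $h(y)=\max\{y/2,\,1-y\}$. The minimax point is $y=2/3$, with loss $1/3$. The maximizer $y=1$ of the envelope has loss $1/2$.

## 4 Several evaluation points

A parallel version of the minimax strategy, in which several points are selected at once, is formulated in [2, Equation (16)]. Its objective function is also determined by (7).

**Proposition 4.1.** *Under the assumptions of Section 2, every non-empty finite set $Y\subseteq\Omega$ satisfies*

$$\mathcal{ML}(\mathcal F,D,E_N\cup Y)=\max_{\mathbf x\in D}\ \min\Big\{\mathcal U(\mathbf x)-m,\ c\min_{\mathbf y\in Y}\|\mathbf x-\mathbf y\|\Big\}.$$

**Proof** The function $s_Y=\min_{\mathbf y\in Y}s_{\mathbf y}$ belongs to $\mathcal F$ and is at most $m$ on $Y$. Minimizing both sides of (7) over $\mathbf y\in Y$ gives

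$$s(\mathbf x)-\max_{\mathbf x'\in E_N\cup Y}s(\mathbf x')\le s_Y(\mathbf x)-m,\qquad s\in\mathcal F,\ \mathbf x\in\Omega,$$

with equality for $s=s_Y$. It remains to maximize over $\mathbf x\in D$. ∎

At each $\mathbf y\in Y$ the worst-case function takes the value $\min\{\mathcal U(\mathbf y),m\}$. That is, it repeats the best known value wherever the data allow this. This resembles the "constant liar" heuristic of Ginsbourger, Le Riche and Carraro [1], which assigns a fixed provisional value to pending evaluations in kriging-based optimization.

## 5 Conclusions and outlook

We have proved the main theorem of [2] by exhibiting a worst-case function and checking one inequality. The proof needs no case distinction, lower envelope, extension theorem or optimization over the unknown function value. It uses the norm only as a distance, so it holds unchanged on any compact metric space.

The authors of [2] ask whether the minimax strategy can be implemented for smoother classes, such as Sobolev spaces or native spaces of radial basis functions. The inclusion (6) carries over to continuous interpolants in these spaces. Our proof of (5) does not, because it relies on the function set being closed under pointwise minima and having a greatest element. Explicit loss formulas for such classes would require another argument. Numerical methods for the finite-dimensional minimax problem in the Lipschitz case are developed in [2], and the related problem of maximizing the envelope in several variables is treated in [5].

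## References

[1] D. Ginsbourger, R. Le Riche, and L. Carraro, *Kriging is well-suited to parallelize optimization*, in Computational Intelligence in Expensive Optimization Problems, Springer, Berlin, 2010, pp. 131–162.

[2] S. Jakobsson, P. Lindroth, and A.-B. Strömberg, *A minimax strategy for global optimization*, Preprint 2011:16, Department of Mathematical Sciences, Chalmers University of Technology and University of Gothenburg, 2011.

[3] C. Malherbe and N. Vayatis, *Global optimization of Lipschitz functions*, in Proceedings of the 34th International Conference on Machine Learning, PMLR 70, 2017, pp. 2314–2323.

[4] E. J. McShane, *Extension of range of functions*, Bulletin of the American Mathematical Society, 40 (1934), pp. 837–842.

[5] R. H. Mladineo, *An algorithm for finding the global maximum of a multimodal, multivariate function*, Mathematical Programming, 34 (1986), pp. 188–200.

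[6] S. A. Piyavskii, *An algorithm for finding the absolute extremum of a function*, USSR Computational Mathematics and Mathematical Physics, 12 (1972), pp. 57–67.

[7] B. O. Shubert, *A sequential method seeking the global maximum of a function*, SIAM Journal on Numerical Analysis, 9 (1972), pp. 379–388.

[8] A. G. Sukharev, *Optimal strategies of the search for an extremum*, USSR Computational Mathematics and Mathematical Physics, 11(4) (1971), pp. 119–137.

[9] A. G. Sukharev, *Best sequential search strategies for finding an extremum*, USSR Computational Mathematics and Mathematical Physics, 12(1) (1972), pp. 39–59.

[10] H. Whitney, *Analytic extensions of differentiable functions defined in closed sets*, Transactions of the American Mathematical Society, 36 (1934), pp. 63–89.

[11] R. Zhao, *The instance-dependent price of certified Lipschitz optimization*, arXiv:2612.00986, 2026.
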